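# THE RENORMED MONOTONE CQ ALGORITHM AND OPTIMAL EXPONENTS OF VARIATION AND COMPLEXITY IN INFINITE-DIMENSIONAL SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Shang and Wang proved convergence of their monotone CQ algorithm by a direct Cauchy estimate. We determine the best exponent that such an estimate can have for any deterministic algorithm. Let $E$ be an infinite-dimensional uniformly convex and uniformly smooth Banach space, and let $q_E$ be the infimum of its martingale cotypes. For each $q>q_E$, the monotone CQ algorithm, with its projection taken in a suitable equivalent norm, has orbits of finite $q$-variation for all relatively nonexpansive mappings with a fixed point. Conversely, every deterministic method that converges to a fixed point for all such self-mappings of the unit ball has an orbit of infinite $r$-variation for all $r<q_E$. The case $r=q_E$ remains open when the infimum is not attained. The proof rests on a theorem of Maurey–Pisier type for martingales. That theorem also gives the exponents of the minimax error for convex minimization from local information over the unit ball of any infinite-dimensional superreflexive space. For deterministic and randomized methods alike, they are $1/q_E$ for Lipschitz functions and $1+2/q_E$ for smooth functions.

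*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 46B09, 90C60.

*Key words and phrases.* Monotone CQ method, relatively nonexpansive mapping, variation, martingale cotype, oracle complexity.

## 1. Introduction

Iterations of Mann type may fail to converge in norm, and the CQ method is a standard remedy. In 2003, Nakajo and Takahashi [1] proved its strong convergence for nonexpansive mappings in Hilbert space. In 2005, Matsushita and Takahashi [2] carried it over to a relatively nonexpansive mapping $T:C\to C$ in a Banach space. In the notation of Section 2, its simplest form is

$$\begin{cases} x_0\in C,\\ C_n=\{z\in C:\phi(z,Tx_n)\le\phi(z,x_n)\},\\ Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$

Qin and Su [3] added an Ishikawa step. In 2008, Su, Shang and Wang [4] made the sets decrease, and called the result the monotone CQ algorithm. The sets $Q_n$ then become redundant. With their parameters set to $\alpha_n=0$ and $\beta_n=1$, the algorithm reads

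$$\begin{cases} x_0\in C_{-1}=C,\\ C_n=\{z\in C_{n-1}:\phi(z,Tx_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_n}x_0.\end{cases}\tag{1.2}$$

Decreasing sets are also used in [5, 6].

**Theorem 1.1 (SSW).** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space. If $T:C\to C$ is continuous and relatively nonexpansive and has a fixed point, then (1.2) converges strongly to $\Pi_{F(T)}x_0$.*

The advantage stressed in [4] is that the orbit is seen directly to be a Cauchy sequence. For this reason its authors propose the monotone version as a replacement for the other CQ methods. Their argument gives

$$\sum_k\phi(x_{n_k},x_{n_{k-1}})\le\phi(w,x_0)\qquad(w\in F(T),\ n_0<n_1<\cdots).\tag{1.3}$$

To compare such estimates, define the *$r$-variation* of a sequence by

$$V_r=\sup_{n_0<n_1<\cdots}\Big(\sum_k\|x_{n_k}-x_{n_{k-1}}\|^r\Big)^{1/r}.$$

Its *number of $\varepsilon$-jumps* $\Lambda_\varepsilon$ is the supremum of the $N$ for which there are $n_0<\dots<n_N$ with $\|x_{n_k}-x_{n_{k-1}}\|\ge\varepsilon$ for all $k$. Clearly $\Lambda_\varepsilon\le(V_r/\varepsilon)^r$.

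Can some other algorithm, of whatever form, satisfy a better Cauchy estimate? We answer this in terms of one number. Let $q_E$ be the infimum of the $q$ for which $E$ has an equivalent norm with modulus of convexity of power type $q$. We prove three results for infinite-dimensional $E$. In the first two, $E$ is uniformly convex and uniformly smooth.

(1). If the projection in (1.2) is replaced by the metric projection for an equivalent norm of power type $q$, then $V_q\le K\operatorname{dist}(x_0,F(T))$ (Theorem 3.1). This is a simple variant of the argument of [4].

(2). Suppose that a deterministic method converges, even weakly, to a fixed point of every relatively nonexpansive self-mapping of the unit ball that has one. Then it can be forced to make $N$ jumps of any size below $N^{-1/q_E}$, and to have $V_r=\infty$ for all $r<q_E$ (Theorem 3.4). The method may evaluate $T$ anywhere in the ball and may use unlimited time and memory.

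(3). In any infinite-dimensional Banach space, a deterministic or randomized method that minimizes convex $1$-Lipschitz functions over the unit ball with $N$ local queries has worst-case error at least $N^{-1/q_E}$. A monotone CQ scheme achieves $O(N^{-1/q})$ for each $q>q_E$. For smooth functions and $q_E<\infty$, the optimal exponent is $1+2/q_E$ (Theorem 3.5).

Avigad and Rute [7] proved variation and jump bounds for linear ergodic averages in uniformly convex spaces, and asked whether their inequality characterizes the power type. The movement of points selected from nested convex sets is bounded nearly optimally for $\ell_p$ geometries in [8, 9].

The upper rates in (3) are classical [10, 11], and matching lower bounds are known for $\ell_p$ and related spaces [10, 12, 13]. In general spaces, the lower bounds known to us are governed by Rademacher averages; see [14]. These do not determine $q_E$, since the Rademacher cotype of a superreflexive space can be strictly smaller than $q_E$ [15, Chapter 12].

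Martingales are known to govern *online* convex optimization, where the objective changes at every step [16, 17]. They are also related, up to logarithms, to shattered trees of functionals [18]. The difficulty in (2) and (3) is that all answers must come from one mapping or one function. Our main tool is Theorem 3.2. It produces functionals that are all large at one point of the unit ball, although each is almost zero, with high probability, at any point chosen before it.

## 2. Preliminaries

All spaces are real. We write $B$ and $B^*$ for the closed unit balls of $E$ and $E^*$, and both $g(x)$ and $\langle x,g\rangle$ for the duality. We put $t_+=\max\{t,0\}$ and $1/\infty=0$.

Suppose that $E$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J$ is then single-valued and uniformly continuous on bounded sets. Following Alber [19], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

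and let $\Pi_Dx$ be the minimizer of $\phi(\cdot,x)$ on a nonempty closed convex set $D$. A mapping $T:C\to C$ with fixed point set $F(T)$ is *relatively nonexpansive* if it has two properties:

- $\phi(w,Tx)\le\phi(w,x)$ for all $w\in F(T)$ and $x\in C$;
- if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.

**Lemma 2.1** (Kamimura and Takahashi [20]). *In a uniformly convex smooth space, if $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

Now let $E$ be any Banach space. Call $q\in[2,\infty)$ *admissible* if there are an equivalent norm $|\cdot|$ and a constant $K$ such that

$$\Big|\frac{x+y}2\Big|^q+\frac12\|x-y\|^q\le\frac{|x|^q+|y|^q}2,\qquad |x|\le K\|x\|\qquad(x,y\in E).\tag{2.1}$$

Up to scaling, this says that $|\cdot|$ has modulus of convexity of power type $q$ [21, 22]. Thus $q_E$ is the infimum of the admissible exponents, with $\inf\emptyset=\infty$, and every $q>q_E$ is admissible. If $Y$ is a closed subspace of finite codimension $k$, then $q_Y=q_E$, because $E$ is isomorphic to $Y\oplus_q\ell_q^k$.

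**Lemma 2.2.** *Assume (2.1). Let $\Phi$ be the sum of $|\cdot-x_0|^q$ and a continuous affine function. On each nonempty closed convex set $D$, the function $\Phi$ has a unique minimizer $x$, and*

$$\Phi(z)\ge\Phi(x)+\|z-x\|^q\qquad(z\in D).$$

*Proof.* The function is bounded below. By (2.1), $\|y-z\|^q\le\Phi(y)+\Phi(z)-2\inf_D\Phi$ for $y,z\in D$. Hence minimizing sequences converge, and we may take $y=x$. □

Let $\xi_1,\xi_2,\dots$ be independent uniform random signs. A *dyadic sum* of length $n$ is a sum $S=\sum_{i=1}^n\xi_id_i$ in which $d_i\in E^*$ is *predictable*, that is, a function of $\xi_1,\dots,\xi_{i-1}$. Given $p\in(1,2]$, put $\sigma_0=0$ and $\sigma_i=\sum_{j\le i}\|d_j\|^p$. Note that $\sigma_i$ is also predictable.

**Lemma 2.3** (Pisier [21]; see also [15]). *The space $E$ is superreflexive if and only if $q_E<\infty$. In particular, $q_E<\infty$ if $E$ is uniformly convex. An exponent $q\ge2$ is admissible if and only if $E$ has martingale cotype $q$. With $1/p+1/q=1$, this holds if and only if there is a constant $A$ such that $\mathbb E\|S\|^p\le A\,\mathbb E\sigma_n$ for all dyadic sums in $E^*$.*

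Define

$$\tau_n=\sup\{\mathbb E\|S\|: S\text{ is a dyadic sum of length }n\text{ with }\sigma_n\le1\text{ everywhere}\}.$$

These numbers are finite and nondecreasing. The next lemma uses Burkholder's extrapolation argument [23].

**Lemma 2.4.** *If $q\ge2$ is not admissible and $1/p+1/q=1$, then $\tau_n\to\infty$.*

*Proof.* Suppose that $\tau=\sup_n\tau_n<\infty$. Take any dyadic sum, with partial sums $S_i$, and put $S_i^*=\max_{j\le i}\|S_j\|$. For $\lambda>0$ and $0<\delta\le1/2$, form $S'$ by keeping only the terms for which

$$\lambda<S^*_{i-1}\le2\lambda\quad\text{and}\quad\sigma_i\le(\delta\lambda)^p.$$

This selection is predictable. Conditioning on the signs up to the first time that $\|S_i\|>\lambda$ gives $\mathbb E\|S'\|\le\tau\delta\lambda\,\mathbb P(S_n^*>\lambda)$.

If $S_n^*>2\lambda$ and $\sigma_n\le(\delta\lambda)^p$, then $\|S'\|\ge2\lambda-(1+\delta)\lambda\ge\lambda/2$. Therefore

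$$\mathbb P(S_n^*>2\lambda)\le2\tau\delta\,\mathbb P(S_n^*>\lambda)+\mathbb P(\sigma_n>(\delta\lambda)^p).$$

Integrating against $p\lambda^{p-1}d\lambda$ yields $(2^{-p}-2\tau\delta)\,\mathbb E(S_n^*)^p\le\delta^{-p}\,\mathbb E\sigma_n$. For small $\delta$, Lemma 2.3 now shows that $q$ is admissible. □

Pathwise inequalities of the following kind were studied by Rakhlin and Sridharan [24].

**Lemma 2.5.** *Let $S$ be a dyadic sum of length $n$ with $\sigma_n\le m^p$ everywhere, where $m>0$. There is a real random variable $R$ with $\mathbb ER=0$ and $\mathbb ER^2\le1$ such that $\|S\|\le m(\tau_n+R)$.*

*Proof.* We may take $m=1$. For $g\in E^*$ and $s\ge0$, let $U_k(g,s)$ be the supremum of $\mathbb E\|g+S'\|$ over dyadic sums $S'$ of length $k$ with $\sigma_k\le s$ everywhere. This function is $1$-Lipschitz in $g$. Joining two sums by a first step $d$ shows that

$$\tfrac12U_{k-1}(g+d,s-\|d\|^p)+\tfrac12U_{k-1}(g-d,s-\|d\|^p)\le U_k(g,s)\qquad(\|d\|^p\le s).$$

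Put $X_i=U_{n-i}(S_i,1-\sigma_i)$, so that $X_0=\tau_n$ and $X_n=\|S\|$. Given the first $i-1$ signs, the two values of $X_i$ have mean at most $X_{i-1}$ and differ by at most $2\|d_i\|$. Hence $X_i\le X_{i-1}+\xi_ia_i$, where $a_i$ is predictable and $|a_i|\le\|d_i\|$.

Take $R=\sum_i\xi_ia_i$. Since $p\le2$ and $\|d_i\|\le1$, we have $\sum_ia_i^2\le\sigma_n\le1$. □

**Lemma 2.6.** *Let $E$ be infinite-dimensional, and let $\Gamma\subset E^*$ and $\Sigma\subset E$ be finite. There are a unit vector $e$ annihilated by $\Gamma$ and a functional $e^*$ vanishing on $\Sigma$ such that $e^*(e)=1$ and $\|e^*\|\le3$.*

*Proof.* Choose finitely many $g_j\in B^*$ with $\max_j|g_j(y)|\ge\|y\|/2$ on $\operatorname{span}\Sigma$. Let $e$ be a unit vector annihilated by these functionals and by $\Gamma$. For $y\in\operatorname{span}\Sigma$ we have $\|e-y\|\ge\max\{\|y\|/2,\,1-\|y\|\}\ge1/3$. Apply the Hahn–Banach theorem. □

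Our hard mappings will be resolvents. Let $E$ be uniformly convex and uniformly smooth. For a convex Lipschitz function $f:E\to[0,\infty)$, define

$$T_fx=\operatorname*{argmin}_{y\in B}\{f(y)+\phi(y,x)\}\qquad(x\in B).$$

Let $\mathcal R$ be the class of those $T_f$ for which $f$ has a zero in $B$. We recall their standard properties.

**Lemma 2.7.** *For $T=T_f$ and $x,y\in B$,*

$$f(Tx)+\phi(Tx,x)+\phi(y,Tx)\le f(y)+\phi(y,x).\tag{2.2}$$

*Each $T=T_f\in\mathcal R$ is uniformly continuous and relatively nonexpansive, and $F(T)=B\cap f^{-1}(0)$. In Hilbert space it is nonexpansive.*

*Proof.* The optimality condition is

$$f(y)-f(Tx)+2\langle y-Tx,JTx-Jx\rangle\ge0\qquad(y\in B),\tag{2.3}$$

which becomes (2.2) on expanding $\phi$. A zero $w\in B$ of $f$ is clearly fixed, and (2.2) gives $\phi(w,Tx)\le\phi(w,x)$.

Suppose that $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$. Then (2.3) with $y=w$ gives $f(Tx_n)\to0$, so $f(x)=0$ by weak lower semicontinuity. In particular, every fixed point is a zero of $f$.

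Finally, adding two instances of (2.3) gives

$$\phi(Tx,Tx')+\phi(Tx',Tx)\le2\langle Tx-Tx',Jx-Jx'\rangle.$$

This yields uniform continuity by Lemma 2.1, and nonexpansiveness in Hilbert space. □

## 3. Main results

We begin with the upper bound. Given (2.1), let $P_Dx_0$ denote the point of $D$ nearest to $x_0$ in the norm $|\cdot|$.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $q$, $|\cdot|$ and $K$ satisfy (2.1). Let $C\subset E$ be closed and convex, and let $T:C\to C$ be relatively nonexpansive with $F(T)\ne\emptyset$. Define*

$$\begin{cases} x_0\in C_{-1}=C,\\ C_n=\{z\in C_{n-1}:\phi(z,Tx_n)\le\phi(z,x_n)\},\\ x_{n+1}=P_{C_n}x_0,\end{cases}\tag{3.1}$$

*where $\phi$ refers to the original norm. Then $x_n\to P_{F(T)}x_0$ strongly, and $V_q\le K\operatorname{dist}(x_0,F(T))$.*

*Proof.* The inequality defining $C_n$ is affine in $z$ and holds on $F(T)$. So $C_n$ is closed and convex and contains $F(T)$. For $m\ge n$ we have $x_m\in C_{n-1}$, and Lemma 2.2 gives

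$$\|x_m-x_n\|^q\le|x_m-x_0|^q-|x_n-x_0|^q.\tag{3.2}$$

Also $|x_m-x_0|\le|w-x_0|\le K\|w-x_0\|$ for all $w\in F(T)$. Summing (3.2) along any increasing sequence of indices proves the bound on $V_q$. In particular, $x_n$ converges to some $x$.

Now $\phi(x_{n+1},Tx_n)\le\phi(x_{n+1},x_n)\to0$. By Lemma 2.1, $x_n-Tx_n\to0$, so $x\in F(T)$. Finally, $|x-x_0|\le|w-x_0|$ for all $w\in F(T)$. □

All our lower bounds come from the next theorem. The idea of cutting a nearly extremal sum into blocks is taken from the Maurey–Pisier theorem for Rademacher sums [25].

**Theorem 3.2.** *Let $E$ be an infinite-dimensional Banach space, let $N\ge1$, let $0<\beta<N^{-1/q_E}$, and let $\delta>0$. There are a finite probability space, a filtration $\mathcal G_0\subset\dots\subset\mathcal G_N$ with $\mathcal G_0$ trivial, and $\mathcal G_k$-measurable random functionals $g_k\in B^*$ such that:*

*(a) $\mathbb E[g_k(x)^2\mid\mathcal G_{k-1}]\le\delta\|x\|^2$ for all $x\in E$ and $1\le k\le N$;*

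*(b) with probability at least $1-\delta$, some $z\in B$ satisfies $g_k(z)\ge\beta$ for all $k$.*

*Proof.* **Case 1: $q_E>2$.** Choose $q\in(2,q_E)$ with $\beta<N^{-1/q}$, and let $p$ be its conjugate exponent. By Lemma 2.4, $\tau_n\to\infty$. For each $n$, choose a dyadic sum $S=\sum_{i\le n}\xi_id_i$ with $\sigma_n\le1$ and $\mathbb E\|S\|\ge\tau_n-1$. Below, $o(1)$ denotes a random variable that tends to zero in probability as $n\to\infty$.

With $R$ from Lemma 2.5, the variable $\tau_n+R-\|S\|$ is nonnegative and has mean at most $1$. Hence

$$\mathbb E\,\big|\,\|S\|-\tau_n\big|\le2.\tag{3.3}$$

For $1\le k\le N$, put

$$I_k=\Big\{i:\frac{k-1}N\le\sigma_{i-1}<\sigma_i\le\frac kN\Big\},\qquad G_k=\frac{N^{1/p}}{\tau_n}\sum_{i\in I_k}\xi_id_i.$$

The sets $I_k$ are disjoint, membership of $i$ in $I_k$ is predictable, and $\sum_{i\in I_k}\|d_i\|^p\le1/N$.

If $d_i\ne0$ and $i$ lies in no $I_k$, then the interval $(\sigma_{i-1},\sigma_i)$ contains a multiple of $1/N$. There are fewer than $N$ such terms, and each has norm at most $1$. So (3.3) gives

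$$\Big\|\sum_kG_k\Big\|=N^{1/p}+o(1).\tag{3.4}$$

For a fixed nonzero $\alpha\in\mathbb R^N$, apply Lemma 2.5 to the dyadic sum $\sum_k\alpha_kG_k$, with $m=\|\alpha\|_p/\tau_n$. We obtain

$$\Big\|\sum_k\alpha_kG_k\Big\|\le\|\alpha\|_p+o(1).\tag{3.5}$$

By (3.4), there is a random $z\in B$ with $\sum_kG_k(z)=N^{1/p}+o(1)$. We claim that every summand is large. The quotient

$$b(t)=\frac{N^{1/p}-(N-1+(1-t)^p)^{1/p}}t$$

tends to $N^{-1/q}$ as $t\downarrow0$. Fix $t\in(0,1)$ and $\theta>1$ with $b(t)>\theta\beta$. Use (3.5) with $\alpha_k=1-t$ and all other coordinates equal to $1$. Then

$$tG_k(z)=\sum_jG_j(z)-\sum_j\alpha_jG_j(z)\ge t\,b(t)-o(1).$$

Using (3.5) with a coordinate vector also gives $\|G_k\|\le1+o(1)$. Thus, with probability tending to one, $G_k(z)\ge\theta\beta$ and $\|G_k\|\le\theta$ for all $k$. The functionals

$$g_k=G_k/\max\{\theta,\|G_k\|\}$$

lie in $B^*$ and satisfy (b) for large $n$.

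Put $\nu_0=0$ and $\nu_k=\max\{0\le i\le n:\sigma_i\le k/N\}$ for $k\ge1$. These are stopping times, because $\sigma_i$ is predictable. Let $\mathcal G_k$ be generated by the signs up to time $\nu_k$. Since $I_k\subset(\nu_{k-1},\nu_k]$, the functional $g_k$ is $\mathcal G_k$-measurable. Orthogonality of martingale differences gives

$$\mathbb E[g_k(x)^2\mid\mathcal G_{k-1}]\le\frac{N^{2/p}}{\tau_n^2}\,\mathbb E\Big[\sum_{i\in I_k}d_i(x)^2\,\Big|\,\mathcal G_{k-1}\Big]\le\frac{N^{2/p}}{\tau_n^2}\|x\|^2.$$

This proves (a) for large $n$.

**Case 2: $q_E=2$.** Choose $\theta>1$ with $\theta\beta<N^{-1/2}$, and an integer $L\ge1/\delta$. Dvoretzky's theorem [26] provides $v_1,\dots,v_{NL}\in E^*$ such that

$$\theta^{-1}\|\alpha\|_2\le\Big\|\sum_i\alpha_iv_i\Big\|\le\|\alpha\|_2\qquad(\alpha\in\mathbb R^{NL}).$$

Split these functionals into $N$ groups of size $L$. Choose $g_k$ uniformly from the $k$th group, independently, and use the natural filtration. The upper estimate gives $\sum_iv_i(x)^2\le\|x\|^2$, which proves (a).

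Every convex combination of $g_1,\dots,g_N$ has norm greater than $\beta$. Hence the convex set $\{(g_k(z))_k:z\in B\}$ cannot be separated from $[\beta,\infty)^N$ in $\mathbb R^N$. The two sets therefore meet, which proves (b). □

**Corollary 3.3.** *Let $E$ be infinite-dimensional, and let $\pi$ be a bounded linear projection onto a subspace $Y$ of finite codimension. Let $N\ge1$, $0<\beta<N^{-1/q_E}/\|\pi\|$ and $\eta>0$. There are finite sets $G\subset B^*$ and $Z\subset B\cap Y$, and a rule that answers successive points $v_1,\dots,v_N\in2B$ with functionals $g_1,\dots,g_N\in G$, such that:*

*(a) $g_k$ depends only on $v_1,\dots,v_k$, and $g_k(v_k)\le\eta$;*

*(b) some $z\in Z$ satisfies $g_k(z)\ge\beta$ for all $k$.*

*Proof.* Apply Theorem 3.2 to $Y$, with $\beta\|\pi\|$ in place of $\beta$ and with $\delta<\min\{2^{-N},\eta^2/8\}$. Compose the functionals with $\pi/\|\pi\|$, and let $G$ be the set of their possible values. Let $Z$ contain one point $z$ for each outcome at which the event in Theorem 3.2(b) occurs. Call the other outcomes bad.

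Suppose that we have selected an atom of $\mathcal G_{k-1}$ on which the conditional probability of a bad outcome is at most $2^{k-1}\delta$. Given $v_k$, Chebyshev's inequality shows that $g_k(v_k)\le\eta$ has conditional probability at least $1/2$. So one of the atoms of $\mathcal G_k$ inside the selected atom satisfies $g_k(v_k)\le\eta$ and has conditional bad probability at most $2^k\delta$. Select it and answer with its value of $g_k$. Since $2^N\delta<1$, the last atom contains an outcome that is not bad. □

A *method* is a deterministic rule that produces queries $u_1,u_2,\ldots\in B$ and outputs $x_0,x_1,\ldots\in B$. Here $x_i$ and $u_{i+1}$ are arbitrary functions of the answers $Tu_1,\dots,Tu_i$. Algorithms (1.1), (1.2) and (3.1) with $C=B$ are methods in this sense.

**Theorem 3.4.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth. Suppose that, for every $T\in\mathcal R$, the outputs of a method converge weakly to a point of $F(T)$. Let $N\ge1$ and $0<\varepsilon<N^{-1/q_E}$. Then there is $T\in\mathcal R$ for which the outputs satisfy*

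$$\Lambda_\varepsilon\ge N\qquad\text{and}\qquad\limsup_{t\downarrow0}\frac{\log\Lambda_t}{\log(1/t)}\ge q_E.$$

*In particular, $V_r=\infty$ for every $r<q_E$.*

*Proof.* We construct answers $y_1,y_2,\dots$ while keeping the freedom to confine the fixed points to new half-spaces. Fix positive numbers $\gamma,\rho_1,\rho_2,\dots$ with $\gamma+\sum_m\rho_m\le1$, to be specified in Step 4, and put $\gamma_i=2^{-i}\gamma$. We maintain two growing finite lists $\Gamma\subset E^*$ and $\Sigma\subset E$, both initially empty.

**Step 1: answering a query.** Start with $f_0=0$ and $\ell_0=0$. Before answering $u_i$, we select a closed half-space $H_i$ that meets $B$, as described in Step 3. Put $\tilde y=T_{f_{i-1}}u_i$.

By Lemma 2.6, choose a unit vector $e_i$ annihilated by $\Gamma$, and a functional $e_i^*$ vanishing on $\Sigma\cup\{\tilde y,y_1,\dots,y_{i-1}\}$, with $e_i^*(e_i)=1$ and $\|e_i^*\|\le3$. Add $e_i^*$ to $\Gamma$ and $e_i$ to $\Sigma$. Define

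$$\ell_i=\frac{e_i^*}{\gamma_i}-1,\qquad h_i=3\ell_{i-1}-\ell_i+\tfrac14\operatorname{dist}(\cdot,H_i),\qquad f_i=f_{i-1}+c_i(h_i)_+,$$

and answer $y_i=T_{f_i}u_i$.

We choose $c_i>0$ so small that $c_ih_i$ is $2^{-i}$-Lipschitz and $\ell_i(y_i)\le-1/2$. To see that this is possible, combine (2.2) for $f_{i-1}$ with the minimality of $y_i$. This gives $\phi(y_i,\tilde y)\le c_ih_i(\tilde y)_+$. Hence $y_i\to\tilde y$ as $c_i\to0$, while $\ell_i(\tilde y)=-1$.

For $j<i$ we have $\ell_i(y_j)=-1$, $\ell_{i-1}(y_j)\le-1/2$ and $\operatorname{dist}(y_j,H_i)\le2$. Therefore

$$h_i(y_j)\le-\tfrac32+1+\tfrac12=0\qquad(j<i).\tag{3.6}$$

**Step 2: the answers come from one mapping.** Suppose that the construction runs forever and that some $w\in B$ satisfies

$$\ell_i(w)=0\quad\text{and}\quad w\in H_i\qquad\text{for all }i.\tag{3.7}$$

Then every $h_i$ vanishes at $w$. So $f=\sum_ic_i(h_i)_+$ is a nonnegative convex $1$-Lipschitz function with $f(w)=0$, and $T=T_f$ belongs to $\mathcal R$.

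We have $f\ge f_j$, with equality at $y_j$ by (3.6). Hence $Tu_j=y_j$ for every $j$, and the constructed run is the run of the method on $T$.

Let $x\in F(T)$. Then $h_i(x)\le0$ for all $i$, that is,

$$\ell_i(x)\ge3\ell_{i-1}(x)+\tfrac14\operatorname{dist}(x,H_i).$$

All the numbers $\ell_i(x)$ are therefore nonnegative. If one were positive, they would grow at least like $3^i$, whereas $|\ell_i(x)|\le3\cdot2^i/\gamma+1$. So they all vanish, and

$$F(T)\subset\bigcap_iH_i.\tag{3.8}$$

**Step 3: selecting the half-spaces.** We proceed in rounds. Suppose that the first $m-1$ rounds have used $i$ queries and produced points $z_1,\dots,z_{m-1}\in B$. Put

$$a_m=\sum_{l<m}\rho_lz_l+\sum_{j\le i}\gamma_je_j.$$

Let $Y_m$ be the common kernel of the current list $\Gamma$, and let $\pi_m$ be a bounded projection onto $Y_m$. Apply Corollary 3.3 with parameters $N_m,\beta_m,\eta_m$, to be specified in Step 4. Add its set $G$ to $\Gamma$ and its set $Z$ to $\Sigma$.

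The round has $N_m$ stages. At the start of stage $k$, let $x$ be the current output. Give $v_k=x-a_m\in2B$ to the rule of Corollary 3.3, and receive $g_k$. Answer the following queries with the half-space

$$H=\{y:g_k(y-a_m)\ge\rho_m\beta_m\},$$

until a new output $x'$ satisfies $g_k(x'-a_m)>\rho_m\beta_m-\eta_m$. The stage then ends, and

$$\|x'-x\|\ge g_k(x'-x)>\rho_m\beta_m-2\eta_m.\tag{3.9}$$

Any partial play of the rule can be completed. So at stage $k$ there is $z\in Z$ with $g_j(z)\ge\beta_m$ for $j\le k$. In particular, $H$ contains the point $a_m+\rho_mz$ of $B$, as Step 1 requires.

When the round ends, let $z_m$ be such a point for $k=N_m$. If some stage $k$ never ends, let $z_m$ be such a point for that stage, and put $z_l=0$ for $l>m$. Whether or not all rounds end, define

$$w=\sum_l\rho_lz_l+\sum_j\gamma_je_j\in B.$$

We verify (3.7). By construction, $e_j^*(e_i)=0$ for $i\ne j$. Also $e_j^*(z_l)=0$: if $e_j^*$ was chosen before round $l$, this holds because $z_l\in Y_l$, and otherwise because $z_l$ was already in $\Sigma$. Thus $\ell_j(w)=0$.

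A functional $g_k$ of round $m$ belongs to $\Gamma$ from the start of that round. So it annihilates all $e_j$ chosen afterwards and all $z_l$ with $l>m$. Consequently $g_k(w-a_m)=\rho_mg_k(z_m)\ge\rho_m\beta_m$, and (3.7) holds.

By Step 2, the run comes from some $T\in\mathcal R$. By the hypothesis and (3.8), the outputs converge weakly to a point that lies in every selected half-space. Hence every stage ends, and round $m$ produces $N_m$ successive jumps satisfying (3.9).

**Step 4: the parameters.** In the first round, $\pi_1$ is the identity. Take $N_1=N$, and choose $\rho_1<1$, $\beta_1<N^{-1/q_E}$ and $\eta_1>0$ with $\rho_1\beta_1-2\eta_1\ge\varepsilon$. This gives $\Lambda_\varepsilon\ge N$.

Put $\gamma=(1-\rho_1)/2$. For $m\ge2$, put

$$\rho_m=2^{-m}(1-\rho_1),\qquad\beta_m=\frac{N_m^{-1/q_E}}{2\|\pi_m\|},\qquad\eta_m=\frac{\rho_m\beta_m}4.$$

Then $\Lambda_{t_m}\ge N_m$, where $t_m=\rho_mN_m^{-1/q_E}/(4\|\pi_m\|)\to0$. The projection $\pi_m$ is known before $N_m$ is chosen. So we can take $N_m$ so large that $\log N_m/\log(1/t_m)\ge q_E-1/m$.

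This proves the second assertion. For $r<q_E$ it also gives $V_r^r\ge N_mt_m^r\to\infty$. □

We turn to the number of evaluations. Let $\mathcal L$ be the class of convex $1$-Lipschitz functions on $E$. Let $\mathcal S$ be the class of convex Fréchet differentiable functions satisfying

$$f(y)\le f(x)+\langle y-x,f'(x)\rangle+\tfrac12\|y-x\|^2\qquad(x,y\in E).$$

A *local method* chooses $x_1,\dots,x_N\in B$, each as a function of the germs of $f$ at the preceding points. A germ determines the value, all subgradients and any derivatives. A randomized method is a random choice of a local method, with measurable error. For a class $\mathcal F$, put

$$\operatorname{err}_N(\mathcal F)=\inf\,\sup_{f\in\mathcal F}\,\mathbb E\Big[\min_{k\le N}f(x_k)-\inf_Bf\Big],$$

where the first infimum is over randomized methods.

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for every infinite-dimensional Banach space $E$ and every $N\ge2$,*

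$$\operatorname{err}_N(\mathcal L)\ge N^{-1/q_E},\qquad\operatorname{err}_N(\mathcal S)\ge\frac{c\,N^{-1-2/q_E}}{\log N}.$$

*If $q$ is admissible and $K$ is as in (2.1), then deterministic methods give*

$$\operatorname{err}_N(\mathcal L)\le KN^{-1/q},\qquad\operatorname{err}_N(\mathcal S)\le2(K^q+1)(N-1)^{-1-2/q}.$$

*Proof.* **Lower bound for $\mathcal L$.** We use the maximum of shifted functionals from [10, 13], with the functionals supplied by Theorem 3.2. Fix $0<\beta<N^{-1/q_E}$ and $\eta,\delta>0$. Put

$$b_j(x)=-g_j(x)-3j\eta,\qquad f_k=\max_{j\le k}b_j,\qquad f=f_N\in\mathcal L.$$

Fix a deterministic method. Consider the auxiliary run in which its $k$th query $\tilde x_k$ is answered with the germ of $f_k$. (If the method is undefined on some list of answers, extend it arbitrarily.) Then $\tilde x_k$ is $\mathcal G_{k-1}$-measurable. By Theorem 3.2 and Chebyshev's inequality, with probability at least $1-\delta-N^2\delta/\eta^2$ we have

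$$\inf_Bf\le-\beta,\qquad|g_j(\tilde x_k)|\le\eta\quad(j\ge k).\tag{3.10}$$

On this event,

$$b_j(\tilde x_k)\le b_k(\tilde x_k)-\eta\qquad(j>k),\tag{3.11}$$

so $f=f_k$ near $\tilde x_k$. By induction, the true run on $f$ is the auxiliary run. Since $f(\tilde x_k)\ge-(3N+1)\eta$, its error is at least $\beta-(3N+1)\eta$.

The random function $f$ takes finitely many values, and its distribution does not depend on the method. Averaging therefore gives the same bound on the expected error for randomized methods. Let $\delta\to0$, then $\eta\to0$, and finally $\beta\to N^{-1/q_E}$.

**Lower bound for $\mathcal S$.** As in [12], we smooth the maximum locally. Put $\eta=\beta/(10N)$, $\chi=\eta/4$ and $s=2+\log N$. For a vector $y$ with at most $N$ coordinates, define the convex function

$$M(y)=\min_{t\in\mathbb R}\Big\{t+\frac1{2\chi}\big\|\big((y_j-t)_+\big)_j\big\|_s^2\Big\}.$$

For $t=\max y-d$ with $d\ge0$, the expression in braces is at least $\max y-d+d^2/(2\chi)$. For $t\ge\max y$ it equals $t$. It follows that

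$$\max y-\chi/2\le M(y)\le\max y,$$

and that every minimizer satisfies $t\ge\max y-2\chi$. Thus deleting coordinates below $\max y-2\chi$ does not change $M$.

We use the inequality [22]

$$\|u+v\|_s^2+\|u-v\|_s^2\le2\|u\|_s^2+2(s-1)\|v\|_s^2.$$

Since $\|u_+\|_s=\min_{u'\le0}\|u-u'\|_s$, it implies

$$M(y+v)+M(y-v)-2M(y)\le s\|v\|_s^2/\chi.$$

Put $\hat f_k=M(b_1,\dots,b_k)$ and $\hat f=\hat f_N$. As $N^{2/s}\le e^2$, we obtain

$$\hat f(x+h)+\hat f(x-h)-2\hat f(x)\le A\|h\|^2,\qquad A=e^2s/\chi.$$

Together with convexity and continuity, this shows that $\hat f/(2A)\in\mathcal S$.

Repeat the auxiliary run with $\hat f_k/(2A)$ in place of $f_k$. On the event (3.10), inequality (3.11) and $2\chi<\eta$ give $\hat f=\hat f_k$ near $\tilde x_k$. So the true and auxiliary runs again agree. Moreover, $\hat f(\tilde x_k)\ge-5N\eta=-\beta/2$ and $\inf_B\hat f\le-\beta$. The error for $\hat f/(2A)$ is thus at least

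$$\frac\beta{4A}=\frac{\beta^2}{160e^2sN}.$$

Let $\delta\to0$ and then $\beta\to N^{-1/q_E}$.

**Upper bound for $\mathcal L$.** We deduce it from the movement bound; compare [9]. Fix $\varepsilon>KN^{-1/q}$. Start with $C_0=B$ and $x_1=0$, and run the monotone CQ scheme

$$v_n\in\partial f(x_n),\qquad C_n=\{z\in C_{n-1}:\langle x_n-z,v_n\rangle\ge\varepsilon\},\qquad x_{n+1}=P_{C_n}0$$

as long as $C_n\ne\emptyset$. Each step has length at least $\varepsilon$, because $\|v_n\|\le1$. If $C_N$ were nonempty, (3.2) with $x_0=0$ would give $N\varepsilon^q\le K^q$. So $C_n=\emptyset$ for some $n\le N$. For each $z\in B$ there is then $k\le n$ with

$$f(x_k)-f(z)\le\langle x_k-z,v_k\rangle<\varepsilon.$$

**Upper bound for $\mathcal S$.** This is the standard acceleration argument, with the rate found in [11]. Put $n=N-1$, $\lambda=n^{2/q-1}$, $a_k=\lambda k$, $A_k=\sum_{j\le k}a_j$ and $y_0=z_0=0$. For $k=1,\dots,n$, let $L_k$ be the affine function tangent to $f$ at

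$$x_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k.$$

Let $z_k$ minimize $\Phi_k=|\cdot|^q+\sum_{j\le k}a_jL_j$ on $B$, and put $y_k=(A_{k-1}y_{k-1}+a_kz_k)/A_k$. Write $t_k=\|z_k-z_{k-1}\|$. Smoothness, convexity and $a_k^2\le2\lambda A_k$ give

$$A_kf(y_k)\le A_{k-1}f(y_{k-1})+a_kL_k(z_k)+\lambda t_k^2.$$

Lemma 2.2 gives

$$\Phi_k(z_k)\ge\Phi_{k-1}(z_{k-1})+a_kL_k(z_k)+t_k^q.$$

Considering $t\le n^{-1/q}$ and $t>n^{-1/q}$ separately shows that $\lambda t^2-t^q\le1/n$ for all $t\ge0$. Summing, we obtain

$$A_nf(y_n)\le\Phi_n(z_n)+1\le A_nf(z)+K^q+1\qquad(z\in B).$$

Since $A_n\ge n^{1+2/q}/2$, the choice $x_N=y_n$ completes the proof. □

**Remark 3.6.** Let $E$ be as in Theorem 3.4. If $q_E$ is admissible, Theorems 3.1 and 3.4 show that the least possible worst-case number of $\varepsilon$-jumps on the unit ball has exact order $\varepsilon^{-q_E}$, and that (3.1) attains it.

If the given norm already has power type $q_E$, then $\phi(x,y)\ge c\|x-y\|^{q_E}$ on bounded sets [19]. By (1.3), the original algorithm (1.2) is then optimal in order without renorming. This covers infinite-dimensional $L^p$ for $1<p<\infty$, where $q_E=\max\{2,p\}$.

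In Hilbert space, with $C=B$ and $x_0=0$, inequality (1.3) gives $\Lambda_\varepsilon\le\varepsilon^{-2}$. There the threshold $N^{-1/2}$ in Theorem 3.4 is exact.

**Remark 3.7.** If $q_E$ is finite but not admissible, our results determine the optimal exponents but not the exact orders. In that case we do not decide whether some convergent method has finite $q_E$-variation on every orbit.

## References

1. K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.
2. S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory **134** (2005), 257–266.
3. X. Qin and Y. Su, *Strong convergence theorems for relatively nonexpansive mappings in a Banach space*, Nonlinear Anal. **67** (2007), 1958–1965.
4. Y. Su, M. Shang and D. Wang, *Strong convergence of monotone CQ algorithm for relatively nonexpansive mappings*, Banach J. Math. Anal. **2** (2008), no. 1, 1–10.
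5. W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
6. H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.
7. J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems **35** (2015), 1009–1027.
8. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, *Chasing nested convex bodies nearly optimally*, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2020.
9. D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates*, arXiv:2609.20701.
10. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
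11. A. S. Nemirovski and Yu. E. Nesterov, *Optimal methods of smooth convex minimization*, USSR Comput. Math. Math. Phys. **25** (1985), no. 2, 21–30.
12. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.
13. J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res. **21** (2020).
14. K. Sridharan, *Learning from an Optimization Viewpoint*, Ph.D. thesis, Toyota Technological Institute at Chicago; arXiv:1204.4145.
15. G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.
16. K. Sridharan and A. Tewari, *Convex games in Banach spaces*, Proc. Conference on Learning Theory, 2010.
17. N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Adv. Neural Inf. Process. Syst. **24**, 2011.
18. A. Rakhlin, K. Sridharan and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields **161** (2015), 111–153.
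19. Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, 1996, 15–50.
20. S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.
21. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.
22. K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.
23. D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. **1** (1973), 19–42.
24. A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, Proc. Conference on Learning Theory, 2017.
25. B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.
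26. A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), 1961, 123–160.
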